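\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1.} }

\begin{document}

\begin{center}
{\LARGE\bf Brockett's condition and the index theorem fail\\[0.4ex]
for asymptotically stable Caputo systems\\[0.6ex]
in dimension at least five}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:}
At an asymptotically stable equilibrium of $\dot x=f(x)$ in $\R^n$, the field $f$ has index $(-1)^n$ and takes every sufficiently small value. These theorems of Krasnosel'skii and Brockett are the basic obstructions to feedback stabilization. We show that both are false for the Caputo system ${}^C_0D_t^\alpha x=f(x)$, for every $\alpha\in(0,1)$ and every $n\ge5$. We construct a globally Lipschitz field that has index $0$ at the origin and omits an open cone of values, although every solution satisfies
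$$
|x(t)|\le 7\,|x(0)|\,E_\alpha(-t^\alpha),\qquad t\ge0 .
$$
There are globally asymptotically stable examples of any finite smoothness, with slower algebraic decay. As an application, we give a control system that no continuous state feedback stabilizes at order one, but that a Lipschitz state feedback stabilizes globally at each order $\alpha\in(0,1)$. In the positive direction, both theorems hold for locally Lipschitz fields in every dimension if the origin attracts all small prehistories uniformly. Combining the two results, we show that for $n\ge5$ a globally Lipschitz, globally Mittag-Leffler stable system can be driven arbitrarily far from rest by an arbitrarily small disturbance.

\section{Introduction}

We consider the autonomous Caputo system
\begin{equation}\label{sys}
{}^C_0D_t^\alpha x(t)=f(x(t)),\qquad x(0)=x_0\in\R^n,
\end{equation}
with $0<\alpha<1$ and $f(0)=0$. The origin is asymptotically stable if solutions with small $x_0$ stay small and tend to zero. Li, Chen and Podlubny \cite{LCP} proposed a direct Lyapunov method for this property and introduced Mittag-Leffler stability as the counterpart of exponential stability. Shi and Zhou \cite{SZ} have recently proved their general criterion in full. They also found the exact decay law for scalar relaxation: if ${}^C_0D_t^\alpha V=-h(V)$ with $h$ of class $\mathcal K$ and $V(0)>0$, then
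\begin{equation}\label{law}
h(V(t))\sim \frac{V(0)}{\Gamma(1-\alpha)}\,t^{-\alpha}\qquad(t\to\infty).
\end{equation}

Lyapunov's theorem gives sufficient conditions. The classical theory also has necessary ones. If the origin is asymptotically stable for $\dot x=f(x)$, then
\begin{itemize}
\item[(K)] the index of $f$ at the origin is $(-1)^n$ \cite[\S52]{KZ};
\item[(B)] $f$ maps every neighbourhood of the origin onto a neighbourhood of the origin \cite{Br}.
\end{itemize}
These conditions are how one shows that a control system cannot be stabilized by continuous state feedback. See \cite{Za,Co,OPM} for extensions and \cite{JM,Kv} for recent accounts. We ask whether they are necessary for \eqref{sys}.

There are good reasons to expect so. If $f\in C^1$ and $f'(0)$ is invertible, the instability theorem of Cong, Doan, Siegmund and Tuan \cite{CDST} rules out positive real eigenvalues, and (K) and (B) follow. They also hold when stability comes from a convex function $V$ with $\langle\nabla V,f\rangle<0$, as in \cite{TT} and \cite[Theorem 3.6]{SZ}, because such a $V$ is a classical Lyapunov function. Finally, \eqref{law} says that $f(x(t))$ is asymptotically a small positive multiple of $-x_0$. For systems this would make every direction a limit of directions of $f$. However, the classical proofs use the flow of $f$, and \eqref{sys} does not generate a flow on $\R^n$.

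We know of no earlier study of (K) and (B) for degenerate equilibria of \eqref{sys}. Two lines of work are related. For ordinary differential equations in dimension at least three, Bonatti and Villadelprat \cite{BV} showed that a Lyapunov stable equilibrium can have any index. By (K), their examples of nonstandard index are not attractive. In the fractional literature, Lorenzo and Hartley \cite{LH} and Sabatier et al.\ \cite{SMMO} have stressed that a Caputo initial condition describes a very special past, namely a constant one. Our results show that this restriction changes which vector fields can be stable, even at the level of topology.

The main result is Theorem \ref{main}. For every $\alpha\in(0,1)$, every $n\ge5$ and every odd $p\ge1$, it gives a locally Lipschitz field of class $C^{p-1}$ that violates (K) and (B), and for which
$$
|x(t)|\le 7V(t),\qquad\text{where}\quad {}^C_0D_t^\alpha V=-V^p,\quad V(0)=|x_0| .
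$$
For $p=1$ the field is globally Lipschitz and the origin is globally Mittag-Leffler stable. Theorem \ref{control} uses this to stabilize a control system that fails Brockett's test. Theorem \ref{positive} supplies the missing hypothesis. For locally Lipschitz $f$ in any dimension, (K) and (B) hold if no nonzero solution with an infinite past stays in some fixed ball around the origin. This is the case when all small prehistories are attracted uniformly. Theorem \ref{fragile} deduces that the example with $p=1$ is unstable under small disturbances. At order one, a globally Lipschitz, globally exponentially stable system never behaves in this way.

The construction uses a slow variable $s\in\R$ and a fast variable $\xi\in\C^2$. The fast dynamics repels from a helix and attracts to a shell around it. On the helix the field points away from the origin, which changes the index. Solutions that fall to the shell move towards the origin. Some solutions, however, follow the repelling helix, like the canards of \cite{BCDD}, and at order one they would escape. For $\alpha<1$ the chain rule fails, so such a solution lies slightly off the helix, at a displacement that records moments of the past of $s$. We design the slow equation to read this displacement and reverse the motion. By a scaling symmetry, all solutions that follow the helix from a constant past are close to copies of one scalar trajectory. Only this one trajectory has to be turned back.

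The proofs use the extremum principle for the Caputo derivative, a blow-up argument, an energy functional of the type used by Levin \cite{Le}, and the approximation of the memory kernel by sums of exponentials, as in \cite{Mo}. The scalar results of \cite{SZ} provide the comparison function.

Section \ref{s2} fixes notation and treats solutions with an infinite past. Section \ref{s3} constructs the slow equation. Section \ref{s4} defines the vector field and proves the main theorem. Section \ref{s5} deals with general prehistories and disturbances.

\section{Preliminaries}\label{s2}

Fix $\alpha\in(0,1)$. We write $D={}^C_0D_t^\alpha$, and $I^\alpha$ for the Riemann--Liouville integral. Let $\mathcal D[0,T]$ be the set of functions $u=u(0)+I^\alpha q$ with $q$ continuous, so that $Du=q$. It contains the Lipschitz functions. We always continue $u$ by its initial value to earlier times. For locally Lipschitz $f$, problem \eqref{sys} has a unique maximal solution, which is global if it is bounded \cite[Chapter 12]{GLS}. For bounded $q$,
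\begin{equation}\label{hol}
|I^\alpha q(t)-I^\alpha q(t')|\le C\|q\|_\infty|t-t'|^\alpha .
\end{equation}

Put
$$
\nu(\mathrm d\tau)=\frac{\alpha\,\tau^{-1-\alpha}}{\Gamma(1-\alpha)}\dd\tau\quad(\tau>0),\qquad
\omega(t)=\nu((t,\infty))=\frac{t^{-\alpha}}{\Gamma(1-\alpha)} .
$$
By \cite[Theorem 5.2]{Va}, a continuous function $u$ lies in $\mathcal D[0,T]$ if and only if $t^{-\alpha}(u(t)-u(0))$ has a finite limit at $0$ and the improper integrals $\int_0^{\varepsilon t}(u(t)-u(t-\tau))\,\nu(\mathrm d\tau)$ exist and tend to $0$ with $\varepsilon$, uniformly in $t$. In that case
\begin{equation}\label{mar}
Du(t)=\int_0^\infty\big(u(t)-u(t-\tau)\big)\,\nu(\mathrm d\tau),\qquad t>0 .
\end{equation}
By \eqref{hol} and Taylor's formula, $\mathcal D[0,T]$ is therefore closed under composition with $C^2$ maps. Formula \eqref{mar} also gives the extremum principle
\begin{equation}\label{max}
t>0,\quad u(t)=\max_{[0,t]}u\quad\Longrightarrow\quad Du(t)\ge (u(t)-u(0))\,\omega(t)\ge0 .
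\end{equation}

We take the following facts on Mittag-Leffler functions from \cite{GKMR}. The kernel $k(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$ is a completely monotone probability density on $(0,\infty)$. It satisfies $k(t)\le C\min\{t^{\alpha-1},t^{-1-\alpha}\}$ and $\int_t^\infty k=E_\alpha(-t^\alpha)$. We set $k=0$ on $(-\infty,0]$. The variation-of-constants formula reads
\begin{equation}\label{voc}
u(t)=E_\alpha(-t^\alpha)u(0)+\int_0^tk(\tau)\,(u+Du)(t-\tau)\dd\tau .
\end{equation}
Moreover,
\begin{equation}\label{grow}
E_\alpha(t^\alpha)-e^t/\alpha\to0\quad(t\to\infty),\qquad
t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha)-e^t/\alpha\in L^1(0,\infty).
\end{equation}

\begin{definition}
Let $F$ be locally Lipschitz. An ancient solution of $Dz=F(z)$ is a bounded Lipschitz function on $(-\infty,0]$ that satisfies the equation at every $t\le0$, with $Dz$ given by the integral in \eqref{mar}.
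\end{definition}

\begin{lemma}\label{anc}
Let $F$ be locally Lipschitz. If $z$ is bounded and continuous on $(-\infty,0]$ and $z=k*(z+F(z))$ there, then $z$ is an ancient solution of $Dz=F(z)$.
\end{lemma}
\pf Put $v=z+F(z)$, $\delta_\eta z=z-z(\cdot-\eta)$ and $\mu(\eta)=\sup|\delta_\eta z|$. We have $2\delta_\eta=\delta_{2\eta}+\delta_\eta^2$ and $\delta_\eta^2z=\delta_\eta k*\delta_\eta v$. Since $\|\delta_\eta k\|_{L^1}=2\int_0^\eta k\le C\eta^\alpha$, it follows that
$$(2-C\eta^\alpha)\mu(\eta)\le\mu(2\eta).$$
Iterating over dyadic scales shows that $\mu(\eta)/\eta$ is bounded. So $z$ and $v$ are Lipschitz.

Let $v_j(t)=v(\max\{t,-j\})$ and $z_j=k*v_j$. Then $z_j$ is constant on $(-\infty,-j]$, and by \eqref{voc} it solves the Caputo problem $Dz_j=v_j-z_j$ with initial time $-j$. The $z_j$ are uniformly bounded, uniformly Lipschitz, and converge pointwise to $z$. Dominated convergence in \eqref{mar} gives $Dz=v-z$. \eop

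\begin{lemma}\label{lin}
Every ancient solution of $Dz=z$ has the form $z(t)=e^tz(0)$.
\end{lemma}
\pf On $[-j,0]$, the Caputo derivative of $z$ with initial time $-j$ equals $z+q_j$, where
$$
q_j(t)=\int_{t+j}^\infty\big(z(t-\tau)-z(-j)\big)\,\nu(\mathrm d\tau),\qquad |q_j(t)|\le C(1+t+j)^{-\alpha}.
$$
Hence
$$
z(t)=E_\alpha((t+j)^\alpha)z(-j)+\int_{-j}^t(t-r)^{\alpha-1}E_{\alpha,\alpha}((t-r)^\alpha)\,q_j(r)\dd r .
$$
Put $c_j=\alpha^{-1}\big(e^jz(-j)+\int_{-j}^0e^{-r}q_j(r)\dd r\big)$. By \eqref{grow}, $z(t)=c_je^t+o(1)$ as $j\to\infty$, for each fixed $t$. Taking $t=0$ gives $c_j\to z(0)$. \eop

\section{A scalar equation whose solution turns back}\label{s3}

For a real $\alpha$-H\"older function $u$ on $[0,T]$, define its moments
$$
m_j[u](t)=\int_0^\infty\big(u(t)-u(t-\tau)\big)^j\,\nu(\mathrm d\tau),\qquad m[u]=(m_2[u],m_3[u],m_4[u]).
$$
We shall often use the fact that
$$
J(d):=\int_0^\infty\min\{\tau,d\}^\alpha\min\{\tau,1\}^\alpha\,\nu(\mathrm d\tau)\to0\qquad(d\to0).
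$$
The first lemma is the heart of the construction. It gives a force that depends only on the moments, is positive at rest, and becomes $-1$ for good along the solution that starts from rest.

\begin{lemma}\label{model}
There are a smooth function $G_0:\R^3\to[-1,1]$, numbers $0<a<a'$ and $T_0>0$, and a global solution $u_*$ of
$$Du_*=G_0(m[u_*]),\qquad u_*(0)=0,$$
such that $G_0(0)>0$, $G_0(m)=-1$ whenever $m_2\ge a$, and $m_2[u_*](t)\ge a'$ for $t\ge T_0$.
\end{lemma}
\pf We prescribe the solution first and then read off the force.

\step1 Let $u_0(t)=t_+^\alpha/\Gamma(1+\alpha)$. Then $Du_0=1$, and by scaling $m_j[u_0](t)=c_jt^{(j-1)\alpha}$ with $c_j>0$. The Cauchy--Schwarz inequality gives $c_3^2\le c_2c_4$. Fix $M\ge1$ with $c_2(M+1)\ge2/\Gamma(1+\alpha)$. For $0<\varepsilon<d\le1$, take a smooth probability density $\varphi$ supported in $[1,1+\varepsilon]$, and put
$$
w=(M+1)\,\varphi*u_0,\qquad u=u_0-w .
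$$
Then $Du$ is smooth and non-increasing. It equals $1$ on $[0,1]$ and $-M$ on $[1+\varepsilon,\infty)$. The function $u$, and hence $m[u]$, is smooth on $(0,\infty)$.

\step2 We show that, for small $d$ and all $\varepsilon<d$, the function $\Lambda=m_3[u]^7/m_4[u]^5$ has negative derivative on $(0,1+d]$. On $(0,1]$ it is a positive multiple of $t^{-\alpha}$, so let $t\in[1,1+d]$.

Denote by $\Delta,\Delta_0,\Delta_w$ the increments of $u,u_0,w$ from $t-\tau$ to $t$. For $r>0$ we have $r^\alpha-(r-\tau)_+^\alpha\le r^{\alpha-1}\tau$. Averaging this against $\varphi$ gives $\Delta_w\le\dot w(t)\tau/\alpha$. Also
$$
0\le\Delta_0\le C\min\{\tau,1\},\qquad 0\le\Delta_w\le C\min\{\tau,d\}^\alpha,\qquad
|\Delta^j-\Delta_0^j|\le j\Delta_w(\Delta_0+\Delta_w)^{j-1}.
$$
Put $n_j[u]=(1+\alpha)\int\Delta^j\tau^{-1}\nu(\mathrm d\tau)$. These bounds yield
\begin{equation}\label{mom}
|m_j[u]-m_j[u_0]|\le CJ(d)\quad(j=2,3,4),\qquad
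|n_j[u]-n_j[u_0]|\le C(1+\dot w)J(d)\quad(j=3,4).
\end{equation}
Since $(\partial_t+\partial_\tau)\Delta^j=j\Delta^{j-1}\dot u(t)$, an integration by parts in $\tau$ gives
$$\tfrac{\mathrm d}{\mathrm dt}m_j[u]=j\,\dot u\,m_{j-1}[u]-n_j[u].$$
Compare this with the same identity for $u_0$. By \eqref{mom},
$$
\tfrac{\mathrm d}{\mathrm dt}m_j[u]=(j-1)\alpha c_j-jc_{j-1}\dot w+o(1)(1+\dot w),\qquad j=3,4,
$$
where $o(1)\to0$ as $d\to0$, uniformly in $t$ and $\varepsilon$. Hence
$$
\frac{\dot\Lambda}{\Lambda}=-\alpha-\Big(\frac{21c_2}{c_3}-\frac{20c_3}{c_4}\Big)\dot w+o(1)(1+\dot w).
$$
The bracket is at least $c_2/c_3$, and $\dot w\ge0$. We can therefore fix $d$ so that $\dot\Lambda<0$ and $m_4[u]>c_4/2$ on $[1,1+d]$.

\step3 We estimate $m_2[u]$ at later times. Let $\bar w=(M+1)u_0(\cdot-1)$ and $\bar u=u_0-\bar w$. For $t\ge1$ we have $\int\Delta_0\Delta_{\bar w}\dd\nu\le\bar w(t)Du_0(t)=\bar w(t)$. By the choice of $M$,
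$$
m_2[\bar u](t)\ge c_2t^\alpha-2\bar w(t)+c_2(M+1)^2(t-1)^\alpha\ge c_2t^\alpha .
$$
The increments of $u-\bar u$ are at most $C\min\{\tau,\varepsilon\}^\alpha$ in modulus, and those of $u+\bar u$ are at most $Ct^\alpha\min\{\tau,1\}^\alpha$. So $m_2[u](t)\ge(c_2-CJ(\varepsilon))t^\alpha$ for $t\ge1$. On $[0,1+\varepsilon]$, the proof of \eqref{mom} gives $m_2[u]\le c_2(1+\varepsilon)^\alpha+CJ(\varepsilon)$. Choose $c_2<a_0<a<a'<c_2(1+d)^\alpha$, and fix $\varepsilon$ so small that
$$
m_2[u]\le a_0\ \text{ on }[0,1+\varepsilon],\qquad m_2[u]\ge a'\ \text{ on }[1+d,\infty).
$$

\step4 By Step 2 there is a smooth $H:\R\to[-M,1]$ with $H(\Lambda(t))=Du(t)$ on $(0,1+d]$. Take smooth $\theta_1,\theta_2:\R\to[0,1]$ such that $\theta_1=1$ below $c_4/4$, $\theta_1=0$ above $c_4/2$, $\theta_2=1$ below $a_0$, and $\theta_2=0$ above $a$. Define
$$
\widetilde G(m)=-M+\theta_2(m_2)\Big[M+\theta_1(m_4)+(1-\theta_1(m_4))H(m_3^7/m_4^5)\Big].
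$$
This function is smooth, has values in $[-M,1]$, and $\widetilde G(0)=1$. Checking the intervals $[0,1]$, $[1,1+\varepsilon]$, $[1+\varepsilon,1+d]$ and $[1+d,\infty)$ in turn gives $Du=\widetilde G(m[u])$. Finally put
$$u_*=u/M,\qquad G_0(m)=M^{-1}\widetilde G(M^2m_2,M^3m_3,M^4m_4),\qquad T_0=1+d,$$
and divide $a$ and $a'$ by $M^2$. \eop

\begin{lemma}\label{cont}
For all $T,\varepsilon>0$ there is $\eta\in(0,T_0]$ with the following property. Let $T'\le T$ and $u\in\mathcal D[0,T']$ with $u(0)=0$ and $|Du|\le2$. If $|Du-G_0(m[u])|\le\eta$ on $[\eta,T']$, then $|m[u]-m[u_*]|\le\varepsilon$ on $[0,T']$.
\end{lemma}
\pf Suppose there are counterexamples $u_j$ with $\eta_j\to0$ and $T_j'\to T'$. Extend them to $[0,T]$ by keeping $Du_j$ constant. By \eqref{hol}, a subsequence converges uniformly to some $u$. The uniform H\"older bound then gives $m[u_j]\to m[u]$ uniformly. So $u=I^\alpha G_0(m[u])$ on $[0,T']$, and it suffices to prove that $u=u_*$ there.

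Assume $u=u_*$ on $[0,t_0]$, and let $\beta=\max_{[0,t_0+d]}|Du-Du_*|$. On this interval the increments of $u-u_*$ are at most $C\beta\min\{\tau,d\}^\alpha$ in modulus. Hence $|m[u]-m[u_*]|\le C\beta J(d)$, and so $\beta\le C\beta J(d)$. This forces $\beta=0$ for a small $d$ independent of $t_0$. Finitely many such steps cover $[0,T']$. \eop

We now pass to a scale-invariant setting. Fix an odd integer $p\ge1$, and let $\sigma$ solve $D\sigma=-\sigma^p$ with $\sigma(0)=1$. By \cite[Theorems 4.1 and 4.5]{SZ}, $\sigma$ is positive and non-increasing, and $\sigma^p\sim\omega$ at infinity. Put
$$\vartheta(t)=\Big(\frac t{1+t}\Big)^\alpha,\qquad\Theta(t)=\sigma(t)^{(1-p)/\alpha}.$$
Since $1-\sigma=I^\alpha\sigma^p$, we have
\begin{equation}\label{sig}
c(1+t)^{-\alpha}\le\sigma(t)^p\le C(1+t)^{-\alpha},\qquad 1-\sigma(t)\ge c\,\vartheta(t).
\end{equation}

\begin{definition}
A function $s\in\mathcal D[0,t_1]$ is admissible if $s(0)=1$, $\sigma\le s\le2\sigma$ and $|Ds|\le s^p$.
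\end{definition}

In particular $\sigma$ is admissible. All constants below are independent of $s$ and $t_1$. For $\rho>0$, let $R(\rho)=\operatorname{diag}(\rho^{i},\rho^{2i})$, a unitary map of $\C^2$. With $\one=(1,1)$, define
$$
\Psi(\rho)=\int_1^\rho\big(\one-R(r)\one\big)\dd r,\qquad
P[s](t)=s(t)^{1-p}\int_0^\infty\Psi\Big(\frac{s(t-\tau)}{s(t)}\Big)\,\nu(\mathrm d\tau).
$$
The quantity $P[s]$ will be the error in the chain rule along the helix. We recover the moments from it by the real-linear functionals
$$
\lambda_2(W)=3\operatorname{Re}W_1-2\operatorname{Im}W_1,\quad
\lambda_3(W)=-6\operatorname{Re}W_1,\quad
\lambda_4(W)=4\operatorname{Im}W_2-8\operatorname{Im}W_1 .
$$
With $v=\log\rho$, the derivatives of $\lambda_j(\Psi(\rho))$ in $\rho$ are $3(1-\cos v)+2\sin v$, $-6(1-\cos v)$ and $8\sin v\,(1-\cos v)$. Thus
\begin{equation}\label{jet}
\lambda_j(\Psi(\rho))=(1-\rho)^j+O(|1-\rho|^{j+1})\qquad(\rho\to1,\ j=2,3,4).
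\end{equation}
Moreover,
$$\lambda_2(\Psi(\rho))=2\rho(1-\cos v)+\int_1^\rho(1-\cos\log r)\dd r .$$
For $\rho>1$ this is positive and grows linearly. For $\frac12\le\rho<1$ it is at least $(3\rho-1)(1-\cos v)$. Therefore
\begin{equation}\label{psi}
\lambda_2(\Psi(\rho))\ge c\min\{|\rho-1|^2,|\rho-1|\}\ge c'|\Psi(\rho)|\qquad(\rho\ge\tfrac12).
\end{equation}

\begin{lemma}\label{adm}
There are $c_0,C_0>0$ such that every admissible $s$ has the following properties.
\begin{itemize}
\item[\rm(i)] $|s(t')/s(t)-1|\le C\big(|t'-t|/\Theta(t)\big)^\alpha$ for $t\in[0,t_1]$ and $t'\le t_1$.
\item[\rm(ii)] $P[s]$ takes values in the compact set $\mathcal C=\{W\in\C^2:\ c_0|W|\le\lambda_2(W),\ |W|\le C_0\}$, and $\lambda_2(P[s](t))\ge c\,(1-s(t))_+^2/\vartheta(t)$ for $t>0$.
\item[\rm(iii)] $P[s](t')-P[s](t)\to0$ as $|t'-t|/\Theta(t)\to0$, uniformly in $s$ and $t$.
\item[\rm(iv)] If $\mu\ge1$, $s\le\mu\sigma$ on $[0,t']$ and $Ds=-s^p$ on $(t',t'']$, then $s\le\mu\sigma$ on $[0,t'']$.
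\end{itemize}
\end{lemma}
\pf (i) Since $\sigma$ is non-increasing, it suffices to show that $|s(t)-s(t-\tau)|\le C\sigma(t)^p\tau^\alpha$ for $\tau>0$. For $t\le1$ this is \eqref{hol}. For $t\ge1$ and $\tau\ge t/2$ it follows from \eqref{sig} and $0<s\le2$. For $t\ge1$ and $\tau\le t/2$, split $Ds$ at time $t/4$ in $s=1+I^\alpha Ds$. The later part contributes at most $Ct^{-\alpha}\tau^\alpha$, by \eqref{hol}. The earlier part contributes at most $C\tau t^{\alpha-2}\int_0^{t/4}r^{-\alpha}\dd r\le C\tau/t\le C(\tau/t)^\alpha$.

(ii) Put $\rho=s(t-\tau)/s(t)$. Then $\frac12\le\rho\le2/\sigma(t)$, and $\rho\le C$ for $\tau\le(1+t)/2$. Using (i) and \eqref{sig}, we obtain for $0<\kappa\le1$ and $\Theta=\Theta(t)$
\begin{equation}\label{split}
\int_0^{\kappa\Theta}|\rho-1|^2\dd\nu\le C\kappa^\alpha\Theta^{-\alpha},\qquad
\int_{\kappa\Theta}^\infty\rho\dd\nu\le C\kappa^{-\alpha}\Theta^{-\alpha}.
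\end{equation}
Since $s^{1-p}\le\Theta^\alpha$, the case $\kappa=1$ and \eqref{psi} give $P[s](t)\in\mathcal C$. Keeping only the range $\tau>t$, where $\rho=1/s(t)$, gives $\lambda_2(P[s])\ge c(1-s)_+^2s^{-p}\omega$. The lower bound follows from \eqref{sig}.

(iii) Fix a small $\kappa$, and split both integrals at the same past time $t-\kappa\Theta(t)$. Let $|t'-t|/\Theta(t)\to0$. By (i), $s(t')/s(t)\to1$ and $\Theta(t')/\Theta(t)\to1$. By \eqref{split}, both recent parts are $O(\kappa^\alpha)$. In the older parts, the ratio of the two kernels tends to $1$ uniformly. Also, $\Psi$ is globally Lipschitz, so its two values differ by $o(\rho)$. By \eqref{split}, the older parts differ by $o(1)$. Now let $\kappa\to0$.

(iv) At a positive maximum of $s-\mu\sigma$ we would have $D(s-\mu\sigma)=-s^p+\mu\sigma^p<0$, contrary to \eqref{max}. \eop

Fix $b>1+3/c_0$ and put
$$
\mathcal B=\{\theta\,(1,1-z):\ 0\le\theta\le1,\ z\in\C,\ |z|=b\}.
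$$
On $\mathcal B$ we have $\lambda_2(W)=3\theta$ and $|W|\ge\theta(b-1)$. Hence $\mathcal B\cap\mathcal C=\{0\}$.

\begin{lemma}\label{slow}
There are a smooth $G:\C^2\to[-1,1]$ and numbers $N_0,\delta>0$ such that $G>0$ on $\mathcal B$, $G(W)=-1$ for $|W|\ge N_0$, and the following holds. Let $s$ be admissible on $[0,t_1]$ with $Ds=s^pG(W(t))$, where $W$ is continuous. Suppose that for some $t_*\in[0,t_1]$,
\begin{itemize}
\item[\rm(a)] $|W(t)-P[s](t)|\le\delta$ whenever $t\ge\delta$ and $t+\delta\Theta(t)\le t_*$;
\item[\rm(b)] $G(W(t))=-1$ on $(t_*,t_1]$.
\end{itemize}
Then $s\le\frac32\sigma$ on $[0,t_1]$.
\end{lemma}
\pf We use Lemma \ref{model} at a small amplitude $\ell\in(0,1]$. The constants are chosen in the order $T,\eta,\ell,\delta$. All times are understood to lie in $[0,t_1]$.

\step1 We choose $T$. By Lemma \ref{adm}(i), applied to $s$ and to $\sigma$, there is $C_1$ independent of $\ell$ such that
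\begin{equation}\label{early}
s\le(1+C_1\ell)\sigma\quad\text{on }[0,\ell^{1/\alpha}T_0].
\end{equation}
If $\ell^{1/\alpha}T\le1$ and $t\ge\ell^{1/\alpha}T$, then $\vartheta(t)\ge\ell T^\alpha/2$. If also $s(t)\le(1+C_1\ell)\sigma(t)$, then $1-s(t)\ge c\vartheta(t)-C_1\ell$ by \eqref{sig}. By Lemma \ref{adm}(ii) we can thus fix $T>T_0$ so large that, whenever $\ell^{1/\alpha}T\le1$,
\begin{equation}\label{late}
t\ge\ell^{1/\alpha}T,\quad s(t)\le(1+C_1\ell)\sigma(t)\quad\Longrightarrow\quad\lambda_2(P[s](t))\ge a'\ell .
\end{equation}
Put $\varepsilon=(a'-a)/4$ and take $\eta$ from Lemma \ref{cont}.

\step2 We choose $\ell$ and $G$. Write $t=\ell^{1/\alpha}r$ and $u(r)=(s(t)-1)/\ell$, so that $Du(r)=Ds(t)$. For $r\le T$, \eqref{hol} and \eqref{jet} give, uniformly over admissible $s$,
$$
s(t)=1+O(\ell),\qquad \ell^{1-j}\lambda_j(P[s](t))=m_j[u](r)+O(\ell),\quad j=2,3,4 .
$$
Let $G_\ell(W)=G_0\big(\ell^{-1}\lambda_2(W),\ell^{-2}\lambda_3(W),\ell^{-3}\lambda_4(W)\big)$. Fix $\ell$ so small that $\ell^{1/\alpha}T\le1$, $C_1\ell\le\frac14$, and for $r\le T$
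\begin{equation}\label{ell}
s^p\le2,\qquad |s^pG_\ell(P[s])-G_0(m[u])|\le\eta/2,\qquad|\ell^{-1}\lambda_2(P[s])-m_2[u]|\le\varepsilon .
\end{equation}
Since $G_\ell(0)>0$, the compact set $\mathcal B\cap\{G_\ell\le0\}$ is disjoint from $\mathcal C$. Using smooth cut-offs, interpolate from $G_\ell$ to $1$ near this set, and to $-1$ outside a large ball containing $\mathcal B\cup\mathcal C$. This gives $G$ and $N_0$ as required, with $G=G_\ell$ near $\mathcal C$.

\step3 Choose $\delta\le\ell^{1/\alpha}\eta$ so small that $P\in\mathcal C$ and $|W-P|\le\delta$ imply
$$
|G(W)-G_\ell(P)|\le\eta/4,\qquad\text{and}\qquad G(W)=-1\ \text{ if }\lambda_2(P)\ge(a+\varepsilon)\ell .
$$
Let $t_2$ be the largest $t\ge0$ with $t+\delta\Theta(t)\le t_*$, or $0$ if there is none. By (a) and \eqref{ell}, Lemma \ref{cont} applies to $u$ with $T'=\min\{T,\ell^{-1/\alpha}t_2\}$. It gives
$$
\lambda_2(P[s](t))\ge(a+2\varepsilon)\ell\qquad\text{for }\ \ell^{1/\alpha}T_0\le t\le\min\{\ell^{1/\alpha}T,t_2\}.
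$$
Suppose that $\lambda_2(P[s])$ takes the value $(a+\varepsilon)\ell$ in $[\ell^{1/\alpha}T_0,t_2]$, for the first time at $t$. Then $t>\ell^{1/\alpha}T$, and $Ds=-s^p$ on $[\ell^{1/\alpha}T_0,t]$. Now \eqref{early}, Lemma \ref{adm}(iv) and \eqref{late} give $\lambda_2(P[s](t))\ge a'\ell$, a contradiction.

Hence $Ds=-s^p$ on $[\ell^{1/\alpha}T_0,t_2]$. By \eqref{early} and Lemma \ref{adm}(iv), $s\le\frac54\sigma$ on $[0,t_2]$. Since $t_*-t_2\le\delta\Theta(t_2)$, Lemma \ref{adm}(i) shows that $s/\sigma$ changes on $[t_2,t_*]$ by a factor $1+O(\delta^\alpha)$. So $s\le\frac32\sigma$ on $[0,t_*]$ if $\delta$ was chosen small enough. By (b) and Lemma \ref{adm}(iv), this bound extends to $[0,t_1]$. \eop

\section{A globally asymptotically stable equilibrium of index zero}\label{s4}

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$, let $n\ge5$, and let $p\ge1$ be an odd integer. There is a map $f\in C^{p-1}(\R^n;\R^n)$, with locally Lipschitz derivatives of order $p-1$, that has the following properties.
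\begin{itemize}
\item[\rm(i)] $f$ vanishes exactly at the origin, and some nonempty open cone contains no value of $f$. In particular the origin has index $0$, and both {\rm(K)} and {\rm(B)} fail.
\item[\rm(ii)] Every solution of \eqref{sys} is global and satisfies $|x(t)|\le7V(t)$, where $DV=-V^p$ and $V(0)=|x_0|$. Hence the origin is globally asymptotically stable, and
$$|x(t)|\le C|x_0|\,(1+|x_0|^{p-1}t^\alpha)^{-1/p}.$$
\end{itemize}
For $p=1$, $f$ is globally Lipschitz and $|x(t)|\le7|x_0|E_\alpha(-t^\alpha)$. For $n=5$, $f$ is $C^\infty$ away from the origin.
\end{theorem}

We first define $f$ for $n=5$. Write $x=(s,\xi)\in\R\times\C^2$, and give $\C^2$ the real inner product of $\R^4$. Fix smooth functions $\phi$, $\chi$, $\psi$ on $[0,\infty)$ such that
\begin{itemize}
\item $\phi=1$ on $[0,1]$, $\phi>0$ on $[0,2)$, $\phi<0$ on $(2,\infty)$, and $\phi(r)=-r^{p-1}$ for $r\ge3$;
\item $0\le\chi\le1$, $\chi=1$ on $[0,1]$, and $\chi=0$ on $[\frac32,\infty)$;
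\item $0\le\psi\le1$, $\psi(2)=1$, and $\psi$ is supported in $(\frac32,3)$.
\end{itemize}
The helix is built from
$$
\gamma(s)=\Big(\frac{s^{1+i}}{1+i},\frac{s^{1+2i}}{1+2i}\Big),\qquad\gamma'(s)=R(s)\one,\qquad|\gamma(s)|\le s .
$$
Let $K\ge2$ be a large parameter. Constants $c,C$ will not depend on $K$. For $s>0$ put
$$
r=|\xi|/s,\qquad\zeta=K^2\xi-K\gamma(s),\qquad W=R(s)^{-1}\zeta/s ,
$$
so that
\begin{equation}\label{Wr}
\big||W|-K^2r\big|\le K .
\end{equation}
With $G$ from Lemma \ref{slow}, define $f=(g,\Phi)$ for $s>0$ by
\begin{equation}\label{field}
\begin{gathered}
g=s^pG(W),\qquad\Phi=Ks^{p-1}\phi(r)\xi+h,\\
h=\chi(r)\big(K^{-1}g\,\gamma'(s)-s^{p-1}\gamma(s)\big)+i\psi(r)s^{p-1}\xi .
\end{gathered}
\end{equation}
For $s\le0$ put $f=(-s^p,-K|\xi|^{p-1}\xi)$. We assume $K^2/2-K\ge N_0$. Then \eqref{field} reduces to this last formula when $r\ge3$. Note that $|h|\le3s^p$ and that
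\begin{equation}\label{core}
K\Phi=s^{p-1}\zeta+g\gamma'(s)=s^pR(s)\big(W+G(W)\one\big)\qquad\text{for }r\le1 .
\end{equation}
The linear maps $S_\mu(s,\xi)=(\mu s,\mu R(\mu)\xi)$, $\mu>0$, leave $r$ and $W$ unchanged. Hence
\begin{equation}\label{sym}
f(S_\mu x)=\mu^{p-1}S_\mu f(x).
\end{equation}

\begin{lemma}\label{omit}
For large $K$, the field $f$ has the regularity stated in Theorem \ref{main} and satisfies {\rm(i)}.
\end{lemma}
\pf The field is smooth away from the origin. By \eqref{sym}, its derivatives of order $j$ are $O(|x|^{p-j})$ for fixed $K$. This gives the regularity statements.

Let $v=(1,0,b/K)\in\R\times\C^2$. We claim that $f(x)\ne-\varepsilon v$ for all $x\ne0$ and $\varepsilon\ge0$. If $s<0$, then $g>0$. If $s=0$, then $g=0$ and $\Phi\ne0$. If $s>0$, the equality would mean
$$g\le0,\qquad K\Phi=g\,(0,b),\qquad\text{and so}\quad|\Phi|\le bs^p/K .$$
For $r\ge\frac32$ we have $|\Phi|\ge s^p|\phi(r)+i\psi(r)|\ge cs^p$. For $1\le r\le\frac32$ we have $|\Phi|\ge(cK-3)s^p$. Both cases are impossible for large $K$. For $r\le1$, \eqref{core} gives $W=-G(W)(1,1-bs^{-2i})\in\mathcal B$. Then $G(W)>0$, contrary to $g\le0$. This proves the claim.

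By \eqref{sym} and the periodicity of $R(\mu)$ in $\log\mu$, every value of $f/|f|$ is attained on $1\le|x|\le e^{2\pi}$. These values therefore form a compact set that misses $-v/|v|$, so $f$ omits an open cone. A map of spheres that is not onto has degree $0$. \eop

A solution $(s,\xi)$ will be called admissible if $s$ is admissible. The next lemma bounds $\xi$ and deals with large initial values of $\xi$.

\begin{lemma}\label{far}
{\rm(i)} Let $V>0$ solve $DV=-V^p$, and let $\mu\ge6$. If a solution satisfies $s\le2V$ on $[0,t_1]$ and $|\xi(0)|\le\mu V(0)$, then $|\xi|\le\mu V$ on $[0,t_1]$.

{\rm(ii)} There is $L\ge6$, independent of $K$, such that every admissible solution with $|\xi(0)|\ge L$ satisfies $|\xi|\ge\sigma$.
\end{lemma}
\pf (i) Suppose that $|\xi|-\mu V$ has a positive maximum at $t$, and let $e=\xi(t)/|\xi(t)|$. Then $\langle\xi,e\rangle-\mu V$ also has a maximum at $t$. Since $|\xi(t)|>3s(t)$, its Caputo derivative there is $-K|\xi|^p+\mu V^p<0$. This contradicts \eqref{max}.

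(ii) By \eqref{sig}, $|h|\le C_2\omega(t)$ along admissible solutions. Put $L=\max\{6,3C_2+2\}$, $e=\xi(0)/|\xi(0)|$ and $y=\langle\xi,e\rangle$.

Suppose that $2y-|\xi|$ has a first zero $t$. Choose a unit vector $e'$ with $\langle\xi(t),e'\rangle=|\xi(t)|$, and let $\tilde y=\langle\xi,2e-e'\rangle$. Then $\tilde y\ge0$ on $[0,t]$, $\tilde y(t)=0$ and $\tilde y(0)\ge L$. So $D\tilde y(t)\le-L\omega(t)$ by \eqref{max}. But \eqref{field} gives $D\tilde y(t)=\langle h,2e-e'\rangle\ge-3C_2\omega(t)$. Hence $|\xi|<2y$ throughout.

Now suppose that $y-\sigma$ has a first zero $t$. There $r<2$, so $\phi(r)>0$ and $D(y-\sigma)(t)\ge-C_2\omega(t)$. But \eqref{max} gives $D(y-\sigma)(t)\le-(L-1)\omega(t)$. Hence $|\xi|\ge y>\sigma$. \eop

For the remaining solutions we need a property of the limiting fast equation.

\begin{lemma}\label{fast}
Let $\kappa\in[0,1]$, and let $z:(-\infty,0]\to\C^2$ satisfy $|z(0)|=\frac12$. Suppose that $z$ is either an ancient solution of $Dz=\phi(\kappa|z|)z$, or a Caputo solution of this equation with an initial time $-\theta_0\le0$. Then $|z|\le\frac12$ everywhere. In the first case, $z(t)\to0$ as $t\to-\infty$.
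\end{lemma}
\pf
\step1 Let $z$ be ancient. Put
$$
U(z)=-\int_0^{|z|}\phi(\kappa r)\,r\dd r,\qquad Q(t,\tau)=\tfrac12|z(t)-z(t-\tau)|^2,\qquad
\mathcal E(t)=U(z(t))+\int_0^\infty Q\dd\nu .
$$
We have $Q\le C\min\{\tau^2,1\}$ and $(\partial_t+\partial_\tau)Q=\langle z(t)-z(t-\tau),\dot z(t)\rangle$. Integrating by parts in $\tau$ and using $Dz=-\nabla U(z)$, we obtain
$$
\dot{\mathcal E}=-(1+\alpha)\int_0^\infty Q\,\tau^{-1}\,\nu(\mathrm d\tau)\qquad\text{a.e.}
$$
Since $\mathcal E$ is bounded, the right-hand side is integrable on $(-\infty,0]$. As $Q$ is Lipschitz, $Q(t,\tau)\to0$ as $t\to-\infty$ for each $\tau$. By dominated convergence, $\nabla U(z(t))\to0$ and $\mathcal E(t)-U(z(t))\to0$.

So either $z(t)\to0$, or $\kappa>0$ and $|z(t)|\to2/\kappa$. The sphere $|z|=2/\kappa$ is the set where $U$ is minimal. The second alternative would thus give $U(z(0))\le\mathcal E(0)\le\min U$, which is false because $|z(0)|=\frac12$. Hence $z(t)\to0$. By Lemma \ref{lin}, $z$ is a constant vector times $e^t$ near $-\infty$.

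\step2 In both cases, $z$ starts on the ray spanned by some unit vector $e$. Each component of $z$ solves a linear equation with the bounded continuous coefficient $\phi(\kappa|z(t)|)$. By uniqueness, a component that starts at zero stays zero. So $z=ye$ with $y$ real and initially positive.

Suppose that $z$ is a Caputo solution with $y(-\theta_0)>\frac12$. At the first time when $y=\frac12$, \eqref{max} gives $Dy\le0$, while the equation gives $Dy>0$. So $y$ never reaches $\frac12$, contrary to the hypothesis.

In the remaining cases, $y$ begins as a positive multiple of $e^t$ or of $E_\alpha((t+\theta_0)^\alpha)$, so it increases strictly at first. For small $\eta>0$, consider $y-y(\cdot-\eta)$. At its first later zero, its derivative \eqref{mar} would be negative, whereas the equation makes it zero. So $y$ is non-decreasing, and $0<y\le y(0)=\frac12$. \eop

The next lemma says that a solution which leaves the helix never comes back, and that until it leaves, its displacement $W$ follows $P[s]$.

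\begin{lemma}\label{track}
There is $N>N_0$ such that, for all large $K$, every admissible solution on $[0,t_1]$ with $|\xi(0)|\le L$ has the following properties.
\begin{itemize}
\item[\rm(i)] If $|W(t_*)|\ge N$, then $|W|>N_0$ on $[t_*,t_1]$.
\item[\rm(ii)] If $|W|\le N$ on $[0,t_*]$, then condition {\rm(a)} of Lemma \ref{slow} holds.
\end{itemize}
\end{lemma}
\pf
\step1 We derive the equation for $\zeta$. Since $\gamma(s)-\gamma(\rho s)-\gamma'(s)(s-\rho s)=sR(s)\Psi(\rho)$, formula \eqref{mar} gives
$$
D\gamma(s)=\gamma'(s)Ds+s^pR(s)P[s].
$$
Combining this with \eqref{core}, we get
\begin{equation}\label{zeta}
D\zeta=Ks^{p-1}\big(\zeta-sR(s)P[s]\big)\qquad\text{at times when }r\le1 .
\end{equation}
By Lemma \ref{far}(i), $r\le L$ at all times. When $r\ge1$, we have $|W|\ge K^2/2$, and
$$D\zeta-Ks^{p-1}\phi(r)\zeta=K^2s^{p-1}\phi(r)\gamma(s)+K^2h-KD\gamma(s)=O(K^2s^p).$$
Since $|P[s]|\le C_0$, at all times we have
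\begin{equation}\label{zeta2}
|D\zeta-Ks^{p-1}\phi(r)\zeta|\le CKs^p\big(1+|W|/K\big).
\end{equation}

\step2 We set up the blow-up. Consider such solutions for parameters $K_j\to\infty$, on intervals $[0,t_j^+]$ where $|W_j|\le CB_j$ with $B_j\ge1$. Given $t_j\in[0,t_j^+]$, put
$$
\bar s_j=s_j(t_j),\qquad\varepsilon_j=(K_j\bar s_j^{\,p-1})^{-1/\alpha},\qquad\theta_j=t_j/\varepsilon_j,
$$
$$
\varrho_j(\theta)=\frac{s_j(t_j+\varepsilon_j\theta)}{\bar s_j},\qquad
z_j(\theta)=\frac{R(\bar s_j)^{-1}\zeta_j(t_j+\varepsilon_j\theta)}{B_j\bar s_j}.
$$
The initial time of $z_j$ is $-\theta_j$. Since $\varepsilon_j\le K_j^{-1/\alpha}\Theta(t_j)$, Lemma \ref{adm}(i) gives $\varrho_j\to1$ locally uniformly. By \eqref{zeta2}, $|z_j|\le C\varrho_j$ and $|Dz_j|\le C\varrho_j^p$.

Suppose that $Dz_j=F(z_j)+o(1)$ locally uniformly, with $F$ locally Lipschitz. We claim that a subsequence of $z_j$ converges locally uniformly to a bounded solution of $Dz=F(z)$. The limit is a Caputo solution if $\theta_j$ is bounded, and an ancient solution if $\theta_j\to\infty$.

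In the first case, this follows from \eqref{hol} and the integral equation. In the second case, apply \eqref{voc} to $z_j$, with $\theta$ in a bounded set. The initial value contributes $O(\sigma(t_j)^{-1}\theta_j^{-\alpha})$. This tends to $0$, since $\sigma(t_j)\theta_j^\alpha$ is at least $cK_j$ if $t_j\ge1$ and at least $c\theta_j^\alpha$ if $t_j\le1$. The times in $[-\theta_j,-\theta_j/2]$ contribute at most
$$
C\theta_j^{-\alpha}\,\frac1{t_j}\int_0^{t_j}\frac{\sigma(t)^p}{\sigma(t_j)^p}\dd t\le C\theta_j^{-\alpha}.
$$
After time $-\theta_j/2$, the $\varrho_j$ are uniformly bounded. Hence $z_j=k*v_j+o(1)$, where the functions $v_j=(z_j+Dz_j)1_{\{\theta\ge-\theta_j/2\}}$ are uniformly bounded. The functions $k*v_j$ are equicontinuous. So a subsequence converges to a bounded solution of $z=k*(z+F(z))$, and Lemma \ref{anc} proves the claim.

\step3 We prove (i). If no $N$ works for all large $K$, there are $K_j\to\infty$, solutions, and times $t_j^+$ with
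$$|W_j(t_j^+)|\le N_0,\qquad\max_{[0,t_j^+]}|W_j|\to\infty .$$
Let $B_j$ be the smaller of this maximum and $K_j^2$. Then $B_j\to\infty$, and $|W_j|\le(L+1)B_j$ on $[0,t_j^+]$ by \eqref{Wr}. Choose $t_j'<t_j\le t_j^+$ such that
$$
|W_j(t_j')|=B_j,\qquad|W_j(t_j)|=B_j/2,\qquad|W_j|\ge B_j/2\ \text{ on }[t_j',t_j].
$$
We may assume that $B_j/K_j^2\to\kappa\in[0,1]$. By \eqref{Wr} and \eqref{zeta2}, $Dz_j=\phi(\kappa|z_j|)z_j+o(1)$. Step 2 gives a limit $z$ with $|z(0)|=\frac12$.

If $(t_j-t_j')/\varepsilon_j$ has a bounded subsequence, then $|z|=1$ somewhere. Otherwise $z$ is ancient and $|z|\ge\frac12$ on $(-\infty,0]$. Both alternatives contradict Lemma \ref{fast}. This proves (i) and fixes $N$.

\step4 We prove (ii). If it fails for arbitrarily large $K$, there are $K_j\to\infty$ and solutions with $|W_j|\le N$ on $[0,t_j^+]$, together with times $t_j$ such that
$$
t_j\ge\delta,\qquad t_j+\delta\Theta(t_j)\le t_j^+,\qquad|W_j(t_j)-P[s_j](t_j)|>\delta .
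$$
Take $B_j=1$. We have $\theta_j^\alpha\ge cK_j\vartheta(\delta)$ and $(t_j^+-t_j)/\varepsilon_j\ge\delta K_j^{1/\alpha}$. So the rescaled intervals exhaust $\R$. We may assume that $P[s_j](t_j)\to P_\infty$.

For large $j$, \eqref{Wr} gives $r\le1$. By \eqref{zeta} and Lemma \ref{adm}(iii), $Dz_j=z_j-P_\infty+o(1)$. Step 2 gives a limit $z$ that is bounded on all of $\R$. By Lemma \ref{lin}, applied to translates, $z-P_\infty$ is a constant vector times $e^\theta$. It is bounded, so it vanishes. Hence $W_j(t_j)=z_j(0)\to P_\infty$, a contradiction. \eop

\noindent{\bf Proof of Theorem \ref{main}.} Fix $K$ so large that Lemmas \ref{omit} and \ref{track} apply. For $n=5$ only (ii) remains to be proved.

\step1 Let $s(0)=1$. Since $g\ge-s^p$ everywhere, \eqref{max} rules out a positive maximum of $\sigma-s$. So $s\ge\sigma$. Suppose that $s=2\sigma$ at a first time $t_1$. Then the solution is admissible on $[0,t_1]$.

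If $|\xi(0)|\ge L$, then $r\ge\frac12$ by Lemma \ref{far}(ii). So $|W|\ge N_0$ throughout, and Lemma \ref{slow} applies with $t_*=0$. If $|\xi(0)|<L$, let $t_*$ be the first time when $|W|\ge N$, or $t_1$ if there is none. Then Lemma \ref{track} gives conditions (a) and (b) of Lemma \ref{slow}.

In both cases $s(t_1)\le\frac32\sigma(t_1)$, a contradiction. Hence $\sigma\le s<2\sigma$ as long as the solution exists.

\step2 Let $V_\mu(t)=\mu\sigma(\mu^{(p-1)/\alpha}t)$ be the solution of $DV=-V^p$ with $V(0)=\mu$. By \eqref{max}, it is non-decreasing in $\mu$. By \eqref{sym}, $S_\mu x(\mu^{(p-1)/\alpha}t)$ is a solution whenever $x$ is. So Step 1 gives $0<s\le2V_{s(0)}$ when $s(0)>0$. When $s(0)\le0$, we have $s=-V_{|s(0)|}$.

Thus $|s|\le2V$ in all cases, where $V=V_{|x_0|}$. Lemma \ref{far}(i) gives $|\xi|\le6V$. The solution is bounded, hence global, and $|x|^2\le40V^2$.

\step3 For $n>5$, add variables $y\in\R^{n-5}$ with $Dy=-|y|^{p-1}y$. Property (i) is preserved, and $|y|\le V$. So $|x|^2\le41V^2\le49V^2$. The algebraic bound follows from \eqref{sig}. For $p=1$ we have $V(t)=|x_0|E_\alpha(-t^\alpha)$. \eop

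\begin{remark}
Choose $x_0$ so that $-x_0$ lies in the omitted cone. Then $t^\alpha f(x(t))$ cannot converge to $-x_0/\Gamma(1-\alpha)$. So the decay law \eqref{law} does not extend to all globally Mittag-Leffler stable systems. A convexified form of {\rm(B)} does survive: asymptotic stability implies that $0$ is interior to the convex hull of $f(B)$, for every ball $B$ around the origin. Otherwise $\langle f,e\rangle\ge0$ on $B$ for some $e\neq0$, and then $\langle x(t),e\rangle\ge\langle x_0,e\rangle$ for all small $x_0$.
\end{remark}

\begin{theorem}\label{control}
Let $n\ge5$. Consider the control system
$$
{}^C_0D_t^\alpha y=u,\qquad{}^C_0D_t^\alpha z=|w|-|u|,
$$
with state $x=(y,z)\in\R^{n-1}\times\R$ and control $(u,w)\in\R^{n-1}\times\R$. For $\alpha=1$, no continuous state feedback makes the origin asymptotically stable. For each $\alpha\in(0,1)$, there is a globally Lipschitz state feedback, vanishing at the origin, for which all solutions satisfy $|x(t)|\le M|x_0|E_\alpha(-t^\alpha)$ with a constant $M$.
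\end{theorem}
\pf The right-hand side never equals $(0,-\varepsilon)$ with $\varepsilon>0$. So the first claim is Brockett's theorem, in its version for continuous data \cite{OPM}.

For $\alpha<1$, take $f$ from Theorem \ref{main} with $p=1$. Linear changes of variables commute with $D$. Choose linear coordinates $(y,z)$ in which the omitted cone contains $(0,-1)$, and write $f=(f_y,f_z)$. Then $f_z\ge-\beta|f_y|$ for some $\beta>0$. Replacing $y$ by $\beta y$, we may assume $\beta=1$. The feedback $u=f_y$, $w=f_z+|f_y|\ge0$ gives the closed loop $Dx=f(x)$. \eop

\section{Stability under arbitrary prehistories and under disturbances}\label{s5}

Formula \eqref{mar} gives a meaning to $Dx=f(x)$ for $t>0$ with any bounded Lipschitz prehistory on $(-\infty,0]$. Suppose that the solutions whose prehistories lie in a closed ball $\bar B_r$ around the origin tend to zero uniformly. Then every ancient solution in $\bar B_r$ vanishes, because for every $T$ it is the continuation of its own past up to time $-T$. This last property is enough to restore the classical conditions.

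\begin{theorem}\label{positive}
Let $\alpha\in(0,1)$ and $n\ge1$, and let $f:\R^n\to\R^n$ be locally Lipschitz with $f(0)=0$. Suppose that, for some $r>0$, the only ancient solution of $Dx=f(x)$ with values in $\bar B_r$ is zero. Then the origin is an isolated zero of $f$, and {\rm(K)} and {\rm(B)} hold.
\end{theorem}
\pf Zeros of $f$ are constant ancient solutions, so the origin is the only zero in $\bar B_r$. By changing $f$ outside $\bar B_r$, we may assume that it is globally Lipschitz. Put $F=\mathrm{id}+f$.

\step1 By Bernstein's theorem, $k$ is a mixture of the densities $\beta e^{-\beta t}$, $\beta>0$. It is therefore the $L^1$ limit of finite convex combinations $k_j(t)=\sum_lw_l\beta_le^{-\beta_lt}$. For each $j$, consider the ordinary differential equation
\begin{equation}\label{ode}
\dot y_l=\beta_l\big(F(x)-y_l\big),\qquad x=\sum_lw_ly_l,\qquad y_l\in\R^n .
\end{equation}
Let $\mathcal U_\rho=\{y:\ |y_l|<\rho\text{ for all }l\}$. If $y(0)\in\bar{\mathcal U}_\rho$, then
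\begin{equation}\label{app}
\Big|x(t)-\int_0^tk_j(\tau)F(x(t-\tau))\dd\tau\Big|\le\rho\int_t^\infty k_j(\tau)\dd\tau .
\end{equation}

\step2 We claim that there is $\rho\in(0,r)$ such that, for all large $j$, every solution starting in $\bar{\mathcal U}_\rho$ satisfies $|x(t)|<r$ for all $t\ge0$. Otherwise, along a subsequence, there are solutions starting in $\bar{\mathcal U}_{\rho_j}$ with $\rho_j\to0$ that first reach $|x_j|=r$ at times $t_j$. Continue $x_j$ by zero to negative times, and put $z_j=x_j(t_j+\cdot)$. By \eqref{app}, $z_j=k*F(z_j)+o(1)$ uniformly on $(-\infty,0]$. The functions $k*F(z_j)$ are equicontinuous. By Lemma \ref{anc}, a subsequence converges to an ancient solution in $\bar B_r$ with $|z(0)|=r$. This contradicts the hypothesis.

Fix this $\rho$, and choose $\varepsilon>0$ with $|F|\le\rho/3$ on $\bar B_\varepsilon$. Then there are $j$ and $T$ such that all solutions starting in $\bar{\mathcal U}_\rho$ satisfy $|x(t)|\le\varepsilon$ for $t\ge T$. Otherwise we could choose $t_j\to\infty$ with $|x_j(t_j)|>\varepsilon$. The same limit, now locally uniform, would give a nonzero ancient solution in $\bar B_r$.

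For this $j$, it follows from \eqref{ode} that the flow $\pi_t$ maps $\bar{\mathcal U}_\rho$ into $\mathcal U_{\rho/2}$ for all $t$ beyond some $T'>0$.

\step3 We finish with the classical degree argument \cite{KZ}. By Step 2, no point of $\partial\mathcal U_\rho$ is stationary or periodic. So the maps $(y-\pi_t(y))/t$, $0<t\le T'$, and their limit at $t=0$ have no zero on $\partial\mathcal U_\rho$. At $t=T'$ the degree is $1$. Hence $y\mapsto(\beta_l(y_l-F(x)))_l$ has degree $1$ on $\mathcal U_\rho$, and so does $y\mapsto(y_l-F(x))_l$.

The last map differs from the identity by a map with values in the diagonal. By the reduction property of the degree, its degree equals that of its restriction to the diagonal, which is $x\mapsto x-F(x)=-f(x)$ on $B_\rho$. So $f$ has index $(-1)^n$. Since this is nonzero, (B) follows. \eop

For a globally Lipschitz ordinary differential equation, global exponential stability implies that a disturbance of size $\varepsilon$ moves the state by $O(\varepsilon)$. This follows from Gronwall's inequality on consecutive intervals of fixed length. The fractional analogue is false.

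\begin{theorem}\label{fragile}
Let $\alpha\in(0,1)$ and $n\ge5$, and let $f$ be the globally Lipschitz, globally Mittag-Leffler stable field constructed in Theorem \ref{main} for $p=1$. For all $\varepsilon,M>0$ there are $T>0$ and a continuous $d:[0,T]\to\R^n$ with $|d|\le\varepsilon$ such that the solution of
$$Dx=f(x)+d(t),\qquad x(0)=0,$$
satisfies $|x(T)|=M$.
\end{theorem}
\pf It suffices to treat $n=5$. Since the index is $0$, Theorem \ref{positive} shows that there is a nonzero ancient solution $z$. For $p=1$, \eqref{sym} says that $f$ commutes with each $S_\mu$. After a time shift and an application of some $S_\mu$, we may assume $|z(0)|=M$.

Put $S_0=0$. Then $\|S_\mu-S_{\mu'}\|\le\sqrt5\,|\mu-\mu'|$ for $\mu,\mu'\ge0$. Define $x(t)=S_{t/T}z(t-T)$ on $[0,T]$. This function is Lipschitz, with $x(0)=0$ and $|x(T)|=M$. By \eqref{mar}, $Dx=f(x)+d$, where
$$
d(t)=\int_0^\infty\big(S_{t/T}-S_{(t-\tau)_+/T}\big)z(t-T-\tau)\,\nu(\mathrm d\tau).
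$$
The function $d$ is continuous, and
$$|d|\le\sqrt5\,\|z\|_\infty\int_0^\infty\min\{\tau/T,1\}\,\nu(\mathrm d\tau)=C\|z\|_\infty T^{-\alpha}.$$
This is at most $\varepsilon$ for large $T$. \eop

\begin{remark}
The field in Theorem \ref{main} depends on $\alpha$, and the parameter $K$ comes from a compactness argument, so it is not explicit. We do not know whether {\rm(K)} or {\rm(B)} can fail in dimensions $2$, $3$ or $4$, or for a field that is $C^\infty$ at the origin. We also leave open whether the Caputo version of Brockett's nonholonomic integrator can be stabilized by continuous state feedback. Theorem \ref{positive} does show that no locally Lipschitz feedback can make its origin attract all small prehistories uniformly.
\end{remark}

\end{document}
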